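\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bb}{\mathrm{b}}
\newcommand{\se}{\mathrm{s}}
\newcommand{\M}{\mathcal{M}}

\title{\textbf{Selling Unverifiable Information to a Competitor}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm that loses when its competitor decides well has a reason to falsify the information it sells. We ask what two such firms can trade when payments between them may depend on anything they say, but not on the state or their actions. The firms share a common prior, and each loses a fraction \(\tau\in(0,1)\) of the other's decision payoff. For arbitrary private signals and finite action sets, no conversation with a deadline conveys information of any value. Removing the deadline can reverse this conclusion. With two states, an informed seller, finitely many buyer types (at least two), and a suitable hedging action, the buyer can learn the state with probability \(1-O(\tau)\), and no mechanism achieves a smaller order of loss. For the binary matching model, we characterize optimal sales through a mediator. With uniform buyer beliefs and payments of either sign, information can be sold if and only if \(\tau\le(5\sqrt5-11)/2\approx0.09\). The threshold is one when the seller cannot lie.
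\end{abstract}

\section{Introduction}

A manufacturer may know which of two product designs its market will favor, and a rival may be willing to pay for that knowledge. If the rival gains more than the manufacturer loses, there is a price at which both benefit. Once paid, however, the manufacturer does best by giving bad advice, and a court can rarely establish what it knew. We ask whether a firm that is free to lie can sell information to a competitor, and how it should do so.

Our starting point is \citet{falconer}, who add a competitive loss to the screening model of \citet{bbs}. Their seller loses \(\tau\) for each unit that the buyer gains from a better decision. They derive optimal menus for two states and two actions, and find that selling is profitable when \(\tau<1\). Both papers assume that the promised experiment is run on the true state. At \(\tau=0\) the seller has no reason to do otherwise. At any \(\tau>0\) it strictly prefers to falsify every valuable product in these menus. We keep the proportional loss and the enforceability of payments, and drop the assumption of honest delivery.

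Existing remedies for this problem use instruments that our firms lack. \citet{ziv} shows that oligopolists misreport private costs unless their messages carry suitable monetary costs. \citet{hs} rely on tests that an uninformed seller may fail, and \citet{corrao} studies a mediator who is paid by the informed party. Correlated reports can be checked against each other \citep{cm,mrz}, and \citet{dorner} use such checks to make competing firms share data honestly. Their budget-balanced penalties require at least three firms. With two, a penalty on the seller is a prize for the buyer whose report triggers it.

Our impossibility results exploit this conflict. The idea of adding up deviations that a balanced budget cannot tell apart is known from partnership problems \citep{ro}. Closest to our use of it is \citet{knpw}, who show that correlation cannot be used to cross-check two agents with opposite interests. In our setting only the payment is zero-sum. Information creates a joint surplus, and the question is how much of it the firms can realize.

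A separate literature studies long conversations. Unbounded cheap talk can achieve outcomes that bounded talk cannot \citep{forges,ah}, and a related phenomenon arises when speakers can commit \citep{paesleme}. \citet{ht} show that rational secret sharing fails with a known last round but can succeed with a random one, and \citet{stein} sustains an exchange of ideas between competitors by the prospect of further ideas. We borrow the device of a random ending. Our difficulty is that the seller holds a single fact, and nothing it says can ever be authenticated.

We first show that, in every mechanism,
\[
  \text{value obtained by reporting at random}
  \;\le\;(1-\tau)\times\text{value obtained in equilibrium}.
\]
Information can thus be traded only if what a firm learns depends on what it says. For an informed seller and finitely many states and signals with full support, this rules out efficient trade, in the spirit of \citet{ms} but without participation constraints.

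We then consider conversations, in which both firms hear every message and the payment is any function of the transcript. For arbitrary signals and finite action sets, at least a fraction \(\tau^n\) of the value of a conversation is still undelivered after \(n\) rounds. A conversation with a deadline is therefore worthless, however long it is and however weak the competition.

Without a deadline, almost all of the surplus can be recovered. Suppose that the state is binary and known to the seller, that the buyer has finitely many interior types, at least two, and that some common piece of news would lead all of them to choose the same intermediate action. For small \(\tau\), we construct a conversation of bounded expected length that reveals the state with probability \(1-O(\tau)\). The seller occasionally offers to buy the buyer out, and the buyer's response acts as an audit. The buyer's private information, which is the obstacle to extracting surplus in the screening model, is what makes the seller credible here.

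Finally, we return to the binary model of \citet{falconer} and allow a mediator. For any belief density and nonnegative payments, an optimal mechanism charges for each of the seller's two reports according to a cutoff in the buyer's belief. With nonnegative payments, no belief distribution supports trade once \(\tau>3-2\sqrt2\), and this bound is sharp. For uniform beliefs we solve the problem over all mechanisms, with payments of either sign. The more confident purchasers pay only when the seller's report confirms their view. Trade is possible exactly when \(\tau\le(5\sqrt5-11)/2\), and profit drops discontinuously to zero beyond that point.

Section~\ref{sec:env} sets out the model, and Section~\ref{sec:md} derives the bound that applies to all mechanisms. Section~\ref{sec:conv} studies conversations, and Section~\ref{sec:cont} studies mediated sales to a continuum of types. Section~\ref{sec:concl} concludes. Longer proofs are in the appendix.

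\section{Environment}\label{sec:env}

There are two risk-neutral firms, a buyer \(\bb\) and a seller \(\se\). When \(i\) denotes one of them, \(j\) denotes the other.

\paragraph{Information structure}
Firm \(i\) privately observes a signal \(R_i\) about a state \(X\). These variables take values in standard Borel spaces and have a commonly known joint distribution. Both firms may have something to learn, so the model covers exchanges as well as sales. The seller is \emph{informed} if \(R_\se=X\). When the seller is informed and \(X\in\{0,1\}\), we take the buyer's signal to be its \emph{type} \(\theta=\Pr(X=1\mid R_\bb)\), with distribution \(F\).

\paragraph{Reduced-form competition}
Firm \(i\) chooses an action \(a_i\) from a finite set and obtains a bounded measurable decision payoff \(u_i(a_i,X)\). If the buyer pays the seller \(T\), profits are
\[
  \pi_\bb=u_\bb-\tau u_\se-T,
  \qquad
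  \pi_\se=u_\se-\tau u_\bb+T,
\]
where \(\tau\in(0,1)\) is the competitive exposure. Joint profit is \((1-\tau)(u_\bb+u_\se)\), so it is efficient to share all information.

\paragraph{Mechanisms}
A mechanism gives each firm a set of \emph{plans}. A plan is a complete rule for what to say. Given the two plans, and independently of \((X,R_\bb,R_\se)\), the mechanism generates an observation for each firm and a payment \(T\in\mathbb R\). This allows any number of rounds, private messages, and a mediator. It excludes payments that depend directly on the state or on downstream actions, money burning, and payments to or from third parties. We assume that \(\E|T|\) is bounded uniformly over pairs of plans.

\paragraph{Timing}
\begin{enumerate}
\item A mechanism is fixed.
\item Each firm observes its signal and chooses a plan, possibly at random.
\item The mechanism runs. Each firm sees its own observation and chooses an action.
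\item The payment is settled.
\end{enumerate}
Equilibrium means Bayes--Nash equilibrium. In an \(\varepsilon\)-equilibrium, neither firm can gain more than \(\varepsilon\) in ex ante expectation by deviating.

\section{Mechanism Design}\label{sec:md}

Let \(D_i^0=\E[\max_a\E[u_i(a,X)\mid R_i]]\) be firm \(i\)'s decision payoff without communication. The \emph{value} of an equilibrium to firm \(i\) is \(V_i=\E[u_i]-D_i^0\). It is nonnegative, because a firm can ignore what it hears without affecting the payment.

Firm \(i\) \emph{scrambles} if it draws an independent signal \(R_i'\) from the marginal distribution of \(R_i\), chooses its plan as \(R_i'\) would, and then acts optimally on everything it knows. Let \(D_i^0+V_i'\) be its resulting expected decision payoff.

\begin{proposition}[Scrambling bound]\label{prop:scramble}
In every equilibrium of every mechanism,
\[
  V_\bb'+V_\se'\le(1-\tau)(V_\bb+V_\se).
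\]
\end{proposition}

\begin{proof}
Whichever firm scrambles, the two plans are independent and have their equilibrium marginals. The expected payment is thus the same number \(T^\circ\) under both deviations. When \(i\) scrambles, the plan and observation of \(j\) are independent of \(X\) given \(R_j\), so \(j\)'s expected decision payoff is at most \(D_j^0\). Equilibrium therefore requires
\[
  V_\bb-\tau V_\se-\E T\ge V_\bb'-T^\circ,
  \qquad
  V_\se-\tau V_\bb+\E T\ge V_\se'+T^\circ .
\]
Adding these inequalities gives the result.
\end{proof}

\begin{corollary}[Unavoidable loss]\label{cor:loss}
Suppose the seller is informed, \(X\) and \(R_\bb\) take finitely many values, and
\[
  \kappa=\min_{x,r}\frac{\Pr(X=x,R_\bb=r)}{\Pr(X=x)\Pr(R_\bb=r)}>0 .
\]
Let \(\overline V\) be the buyer's expected gain from observing \(X\). In every equilibrium of every mechanism,
\[
  \overline V-V_\bb\ge\frac{\tau\kappa}{1-\kappa+\tau\kappa}\,\overline V .
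\]
\end{corollary}

\begin{proof}
Here \(V_\se=V_\se'=0\). A scrambling buyer can also choose its action as \(R_\bb'\) would. Regret relative to the best action is nonnegative, and each value of \((X,R_\bb')\) is at most \(1/\kappa\) times as likely as the same value of \((X,R_\bb)\). Hence \(\overline V-V_\bb'\le(\overline V-V_\bb)/\kappa\). Combine this with \(V_\bb'\le(1-\tau)V_\bb\).
\end{proof}

A buyer without private information has \(\kappa=1\), so nothing of value can be sold to it.

\section{Conversations}\label{sec:conv}

A \emph{conversation} is a mechanism with rounds \(n=1,2,\dots\). In each round the firms simultaneously send public messages, and then observe a public lottery. The message sets and the lottery are countable and may depend on the transcript so far. Singleton message sets allow the firms to take turns, or to stop. The payment is any measurable function of the full transcript, so deposits, refunds, and wagers on each other's statements are all permitted. The conversation has \emph{deadline} \(N\) if nothing is said after round \(N\).

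\paragraph{Deadlines}
Let \(H_n\) be the transcript of the first \(n\le\infty\) rounds. For a given strategy profile, define
\[
  D_i^n=\E\Bigl[\max_a\E[u_i(a,X)\mid R_i,H_n]\Bigr],
  \qquad
  D^n=D_\bb^n+D_\se^n,
  \qquad
  G_n=D^\infty-D^n .
\]
Thus \(G_n\) is the value still to be delivered after round \(n\). In equilibrium, \(G_0=V_\bb+V_\se\).

\begin{theorem}[No trade with a deadline]\label{thm:deadline}
In every \(\varepsilon\)-equilibrium of every conversation,
\begin{equation}\label{eq:speed}
  \tau G_{n-1}\le G_n+2\varepsilon\qquad\text{for all }n\ge1 .
\end{equation}
In equilibrium, therefore, \(G_n\ge\tau^nG_0\). If the conversation has deadline \(N\), then \(G_0\le2\varepsilon\sum_{n=1}^N\tau^{-n}\) in every \(\varepsilon\)-equilibrium, and \(V_\bb=V_\se=0\) in every equilibrium.
\end{theorem}

\begin{proof}
By perfect recall, we may use behavior strategies, under which a firm's move depends only on its signal, the transcript, and fresh randomness. Consider the following deviation by firm \(i\). It follows its strategy for \(n-1\) rounds. At the resulting transcript \(h\), it draws a fresh signal \(R_i'\) from \(\Pr(R_i\in\cdot\mid h)\), and from then on it speaks as \(R_i'\) would. It finally acts optimally.

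Whichever firm deviates, the two signals that drive the messages after \(h\) have the distribution \(\Pr(R_\bb\in\cdot\mid h)\otimes\Pr(R_\se\in\cdot\mid h)\). The two deviations therefore induce the same distribution of transcripts and the same expected payment.

When \(i\) deviates, the rest of the transcript is independent of \(X\) given \((R_j,h)\). Firm \(j\)'s expected decision payoff is thus at most \(D_j^{n-1}\).

The deviator still observes \(R_i\), \(h\), and the round-\(n\) message of \(j\). The joint distribution of these variables and \(X\) is unchanged. Under the original profile, the remainder of \(H_n\) consists of \(i\)'s own message and the lottery, and is independent of \(X\) given these variables. The deviator's expected decision payoff is thus at least \(D_i^n\).

The two deviation profits consequently sum to at least \(D^n-\tau D^{n-1}\), whereas the original profits sum to at most \((1-\tau)D^\infty\). Hence
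\[
  D^n-\tau D^{n-1}\le(1-\tau)D^\infty+2\varepsilon ,
\]
which is \eqref{eq:speed}. The other claims follow by iteration, using \(G_N=0\) under a deadline.
\end{proof}

A firm that speaks at random still hears what its rival says in the same round. It can only be disciplined by information that has yet to arrive, and in the last round there is none.

\paragraph{Removing the deadline}
Let the seller be informed and \(X\in\{0,1\}\). An action \(a^\circ\) of the buyer is a \emph{common hedge} if it is optimal in neither state and there is \(\zeta>0\) such that, for every type \(\theta\), it is the unique best action when the odds of state \(1\) are \(\zeta\theta/(1-\theta)\). It need not be optimal at any type's initial belief. A common hedge exists whenever three actions are each uniquely optimal at some belief and the buyer's private signal is sufficiently weak. Low, medium, and high output provide an example.

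\begin{theorem}[Almost full information without a deadline]\label{thm:open}
Suppose the state is binary, the seller is informed, and the buyer has a common hedge and finitely many types, at least two, all in \((0,1)\). There are constants \(C,\tau_0>0\) such that, for every \(\tau<\tau_0\), some conversation has an equilibrium in which
\begin{enumerate}
\item the buyer learns the state with probability at least \(1-C\tau\);
\item the expected number of rounds is at most \(C\);
\item each firm, whatever its signal, is strictly better off than without communication.
\end{enumerate}
\end{theorem}

By Corollary~\ref{cor:loss}, the loss of order \(\tau\) cannot be improved, even with a mediator.

In the construction, the seller has alternating opportunities to announce state \(0\) and state \(1\). When it passes up an opportunity to announce \(x\), it may be required to offer the buyer cash to leave. The next opportunity can reveal only \(1-x\), so the offer appeals to types that believe in \(x\). These types are more common when the state is \(x\). Passing is therefore more expensive for the seller when the announcement would be true. A fee makes the truthful seller indifferent, and the other seller then prefers passing to lying. The offer sorts types only because more information may follow, which is why no round can be known to be the last.

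\section{Continuum of types}\label{sec:cont}

We now adopt the binary model of \citet{falconer}. The seller is informed, states and actions lie in \(\{0,1\}\), and \(u_i=\ind\{a_i=X\}\). Without communication, type \(\theta\) is correct with probability \(\bar u(\theta)=\max\{\theta,1-\theta\}\). We allow all mechanisms. A mechanism is \emph{voluntary} if the buyer has a plan under which the payment is always zero. Before learning the state, the seller chooses a voluntary mechanism and an equilibrium to maximize its incremental profit \(\Pi=\E T-\tau V_\bb\).

\paragraph{Implementation}
Fix an equilibrium. Let \(q_x(\theta)\) be the probability that type \(\theta\) is correct in state \(x\), and let \(t_x(\theta)\) be its expected payment in that state. Write
\[
  \iota=q_0+q_1-1,
  \qquad
  V(\theta)=(1-\theta)q_0+\theta q_1-\bar u(\theta).
\]
For \(\theta\ge1/2\), we have \(V=(1-\theta)q_0-\theta(1-q_1)\). This identity, its mirror image, and \(V\ge0\) give
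\begin{equation}\label{eq:iota}
  \iota\ge0,\qquad 0\le V(\theta)\le\min\{\theta,1-\theta\}\,\iota(\theta).
\end{equation}
Here and below, statements about types hold \(F\)-almost everywhere.

If the seller in state \(1\) behaves as in state \(0\), it receives \(t_0\) and the buyer is correct with probability \(1-q_0\). Deterring this lie and the opposite one requires the \emph{credibility constraints}
\begin{equation}\label{eq:cred}
  S_1=\E_F[\theta(t_1-t_0-\tau\iota)]\ge0,
  \qquad
  S_0=\E_F[(1-\theta)(t_0-t_1-\tau\iota)]\ge0 .
\end{equation}
Their sum is
\begin{equation}\label{eq:S}
  S=\E_F[(2\theta-1)(t_1-t_0)-\tau\iota]\ge0 .
\end{equation}
Fixed prices have \(t_0=t_1\), so they cannot sell anything of value. On average, buyers must pay more in the state they expected.

For \(\theta\in[0,1]\), let \(W(\theta)\) be the supremum, over the buyer's strategies, of accuracy minus expected payment at belief \(\theta\), given the seller's strategy. This function is convex and Lipschitz. Define the buyer's \emph{loss} in state \(x\) as errors plus money, \(\ell_x=1-q_x+t_x\). The equilibrium strategy of type \(\theta\) defines a supporting line of \(W\) at \(\theta\). If \(F\) has a density, it follows that
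\begin{equation}\label{eq:loss}
  \ell_0=1-W+\theta W',\qquad \ell_1=1-W-(1-\theta)W' .
\end{equation}
In these terms,
\begin{equation}\label{eq:lin}
  \iota=1-\ell_0-\ell_1+t_0+t_1,
  \qquad
  \Pi=\E_F\bigl[(1-\tau)\bigl((1-\theta)t_0+\theta t_1\bigr)-\tau(W-\bar u)\bigr].
\end{equation}

\begin{proposition}[Credible implementability]\label{prop:impl}
Suppose \(F\) has a density. A pair \((q,t)\) is an equilibrium outcome of a voluntary mechanism with nonnegative payments if and only if it satisfies \eqref{eq:cred} and there is a convex \(W\), with \(\bar u\le W\le1\), such that \(0\le t_x\le\ell_x\) and \(q_x=1-\ell_x+t_x\), where \(\ell\) is given by \eqref{eq:loss}.
\end{proposition}

The buyer's incentives determine its total loss in each state. The seller decides how much of that loss is paid in money and how much takes the form of errors. A \emph{cutoff mechanism} has
\[
  t_1=\ell_1\ind\{\theta>\theta_1\},\qquad t_0=\ell_0\ind\{\theta<\theta_0\}
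\]
for some \(\theta_0,\theta_1\in[0,1]\). Each report of the seller is then either charged for and delivered accurately, or free and possibly garbled.

\begin{proposition}[Optimality of cutoffs]\label{prop:cutoff}
Suppose \(F\) has a density and payments must be nonnegative. There is an optimal cutoff mechanism in which \(W\) is the maximum of \(\bar u\) and at most three affine functions. Its profit is positive for all sufficiently small \(\tau\).
\end{proposition}

\paragraph{Competition threshold}
The next bound needs no assumption on the distribution of beliefs.

\begin{proposition}[A distribution-free threshold]\label{prop:universal}
If \(\tau>3-2\sqrt2\), then \(V_\bb=0\) for every \(F\) and every equilibrium of every voluntary mechanism with nonnegative payments. The constant cannot be lowered.
\end{proposition}

\begin{proof}
For \(\theta\ge1/2\), participation and \eqref{eq:iota} give \(\theta t_1\le V\le(1-\theta)\iota\). Hence
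\[
  (2\theta-1)(t_1-t_0)\le\frac{(2\theta-1)(1-\theta)}{\theta}\,\iota\le(3-2\sqrt2)\,\iota ,
\]
where the fraction is largest at \(\theta=1/\sqrt2\). The case \(\theta<1/2\) is symmetric. Thus \eqref{eq:S} forces \(\iota=0\), and so \(V=0\).

For sharpness, let \(c=1-1/\sqrt2\) and let the types \(c\) and \(1-c\) be equally likely. Give type \(1-c\) the contract \((q_0,q_1,t_0,t_1)=(1-c,1,0,c)\), and give type \(c\) its mirror image. Obeying either contract yields \(1-c=\bar u\), and disobeying yields no more. Both displayed inequalities are equalities. Hence \(S_0=S_1\ge0\) for \(\tau\le3-2\sqrt2\), while \(V_\bb>0\).
\end{proof}

\paragraph{Uniform types}
Let \(F\) be uniform and write \(z=2\theta-1\). For \(y\in[0,1]\) and \(k\in[-1,1]\), let \(\M(y,k)\) be the cutoff mechanism with
\[
  c=\frac{1-y}{2},\qquad W=\max\{\bar u,1-c\},\qquad
  t_1=\ell_1\ind\{z>-k\},\qquad t_0=\ell_0\ind\{z<k\}.
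\]
When \(|k|\le y\), this is a menu with the single price \(c\), bought by the types in \([c,1-c]\). A purchaser privately tells the mediator which of the seller's two reports it will pay for. If the seller makes such a report, the buyer receives it and pays \(c\). Any other report is free, but is reversed with probability \(c\). The buyer learns whether it has been charged only after acting. Purchasers are indifferent among these options and choose according to the cutoffs. Those with \(|k|<|z|\le y\) pay only if the seller's report confirms the state they favored.

For \(|k|\le y\), integrating \eqref{eq:S} and \eqref{eq:lin} gives
\begin{align}
  \Pi(y,k)&=\frac{(1-\tau)(1-y)(y+k)(2+y-k)}{8}-\frac{\tau y^2}{4},\label{eq:Pi}\\
  S(y,k)&=\frac{(1-y)(y+k)(y-k-2\tau)}{4}-\tau y^2 .\label{eq:Syk}
\end{align}
By symmetry, \(S_0=S_1=S/2\).

\begin{theorem}[Optimal sales with uniform types]\label{thm:uniform}
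Let \(F\) be uniform, allow payments of either sign, and let
\[
  \tau^\star=\frac{5\sqrt5-11}{2}\approx0.0902 .
\]
\begin{enumerate}
\item If \(\tau>\tau^\star\), then \(V_\bb=0\) in every equilibrium of every mechanism, voluntary or not.
\item If \(\tau\le\tau^\star\), then \(\M(y,k)\) is optimal among all voluntary mechanisms, where \((y,k)\) maximizes \(\Pi(y,k)\) subject to \(|k|\le y\le1\) and \(S(y,k)\ge0\). The optimum has \(|k|<y\) and \(S(y,k)=0\), and its profit exceeds \(0.047\). At \(\tau=\tau^\star\), it is \(y=(3-\sqrt5)/2\) and \(k=-\tau^\star\).
\end{enumerate}
\end{theorem}

At \(\tau=0\), the program is solved by \(y=k=1/2\), which is full information at the posted price \(1/4\). For \(\tau>0\), a seller that cannot lie continues to post a price for full information, and earns \((1-\tau)^2/[4(2-\tau)]\) \citep{falconer}. A seller that can lie must instead serve some buyers a noisy product with a refund. At \(\tau^\star\), no buyer receives full information, yet the seller still earns about \(44\) percent of the benchmark profit. Just above \(\tau^\star\) it earns nothing, although about \(91\) percent of any gain to the buyer would be joint surplus.

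\section{Conclusions}\label{sec:concl}

When a seller can lie, a positive joint surplus is far from sufficient for selling information to a competitor. With a common prior, proportional competitive losses, and payments only between the two firms, every conversation with a deadline fails. Trade requires either a mediator that keeps messages private or a conversation with no known last round. We have solved for the best mediated sale in the binary model, and shown that an open-ended conversation can be nearly efficient when competition is weak and the buyer has a common hedge.

Two questions remain open. Theorem~\ref{thm:open} uses two states, finitely many types, and a third action. We do not know whether a conversation without a deadline can sell information when the buyer has only two actions, except where the thresholds of Section~\ref{sec:cont} rule it out. Second, we have solved the mediated problem with payments of either sign only for uniform beliefs. For other distributions, Propositions~\ref{prop:cutoff} and~\ref{prop:universal} assume that the seller may refund a price but never pays the buyer.

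\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:open}}]
The seller's own decision payoff does not depend on the conversation, and we omit it. By subtracting a function of the state, we may assume \(u_\bb(a^\circ,x)=0\). Let \(a_x\) be a best action in state \(x\), let \(g_x=u_\bb(a_x,x)>0\), and let \(\alpha=2\tau\max|u_\bb|\). The constants in \(O(\tau)\) depend only on \(F\) and \(u_\bb\).

\emph{Step 1: rules and strategies.}
Choose \(\zeta_0<\zeta_1\) so close to \(\zeta\) that the definition of a common hedge holds at both, and set \(\rho=1-\zeta_0/\zeta_1\). The conversation alternates between \(0\)-turns and \(1\)-turns. At an \(x\)-turn, the seller either announces \(x\), which ends the conversation, or passes. Its strategy is to announce with probability \(\rho\) if \(X=x\), and never otherwise.

Only the first turn uses a different probability. If \(\zeta_0<1\), it is a \(1\)-turn with probability \(1-\zeta_0\). Otherwise, it is a \(0\)-turn with probability \(1-1/\zeta_1\). By Bayes' rule, type \(\theta\) has odds \(\zeta_x\theta/(1-\theta)\) before every later \(x\)-turn. The buyer thus optimally chooses \(a_x\) after an announcement of \(x\), and \(a^\circ\) if the conversation ends in any other way.

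After a pass at turn \(j\), the buyer pays a fee \(f_j\in\mathbb R\). With probability \(\omega_j\), a public lottery then inserts an \emph{offer} before the next turn. If no offer is inserted, the conversation continues if there has never been an offer, and ends otherwise. At an offer \(o\), the buyer either stays, or ends the conversation and receives \(\beta_o\) from the seller.

At an offer preceding an \(x\)-turn, rank the types still present by the probability they assign to \(x\). The buyer's strategy is for the first type to stay, the second to leave with probability \(1/2\), and all others to leave. Two types survive the first offer. Thereafter their weights are halved alternately, so their proportions have period two.

Classify each turn and offer by its state \(x\), by whether it precedes, is, or follows the first offer, and by the state attached to the first offer if there has been one. There are finitely many classes, and each determines the distribution of types in each state. We let \(f_j\), \(\omega_j\), and \(\beta_o\) depend only on the class.

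Let \(e_o(x')\) be the probability that the buyer leaves at offer \(o\) in state \(x'\). If \(o\) precedes an \(x\)-turn, a type's probability of leaving is nonincreasing and nonconstant in its belief in \(x\). The type distributions in the two states are strictly ordered by likelihood ratio, so
\begin{equation}\label{eq:exit}
  e_o(1-x)>e_o(x).
\end{equation}
Let \(p_o\) be the probability that the second-ranked type assigns to \(x\), and let \(\beta_o^0=\rho p_og_x>0\). Fix a compact box \(\mathcal B\) of strictly positive vectors with \(\beta^0\) in its interior. None of \(e_o\), \(p_o\), and \(\mathcal B\) depends on \(\tau\).

\emph{Step 2: the seller's incentives.}
Take any \(\beta\in\mathcal B\). We choose \(\omega_j\) and \(f_j\) so that the seller's continuation value at every \(x\)-turn, as a function of the state, is
\[
  v_x(x)=-\tau g_x,\qquad v_x(1-x)=-\tau g_x+\alpha .
\]
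Consider an \(x\)-turn \(j\), and let \(o\) be the offer that may follow it. This offer precedes a \((1-x)\)-turn, and its value in state \(x'\) is
\[
  \hat v_o(x')=-e_o(x')\beta_o+(1-e_o(x'))v_{1-x}(x').
\]
By \eqref{eq:exit}, the difference
\[
  \Delta_o=\hat v_o(1-x)-\hat v_o(x)=\bigl(e_o(x)-e_o(1-x)\bigr)\beta_o+O(\tau)
\]
is positive and bounded away from zero for small \(\tau\), uniformly on \(\mathcal B\).

Let \(\chi_j=1\) if turn \(j\) precedes the first offer, and \(\chi_j=0\) otherwise. Passing in state \(x'\) yields
\[
  f_j+\omega_j\hat v_o(x')+(1-\omega_j)\chi_jv_{1-x}(x').
\]
The value in state \(1-x\) exceeds that in state \(x\) by \(\omega_j\Delta_o-(1-\omega_j)\chi_j\alpha\). This equals \(\alpha\) when
\[
  \omega_j=\frac{(1+\chi_j)\alpha}{\Delta_o+\chi_j\alpha}.
\]
Choose \(f_j\) so that passing yields \(-\tau g_x\) in state \(x\). Both \(\omega_j\) and \(f_j\) are continuous in \(\beta\) and are \(O(\tau)\), and \(\omega_j\in(0,1/2)\) for small \(\tau\).

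In state \(x\), the seller is now indifferent between announcing and passing. In state \(1-x\), passing yields \(-\tau g_x+\alpha\ge\tau\max|u_\bb|\), which is at least the payoff \(-\tau u_\bb(a_x,1-x)\) from a false announcement.

Under any strategies, the lotteries give the length of the conversation a geometric tail, and payments grow at most linearly with length. The integrability assumption of Section~\ref{sec:env} therefore holds, and so does the one-shot deviation principle. Hence the \(v_x\) are the seller's values, and its strategy is optimal.

\emph{Step 3: the buyer's incentives.}
From any offer on, each type faces a finite-state stopping problem in which the next offer is reached with probability \(O(\tau)\). Its optimal values are the fixed point of a contraction, so they are uniformly bounded and continuous in \(\beta\). At an offer preceding an \(x\)-turn, the optimal value of staying for a type that assigns probability \(p\) to \(x\) is therefore
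\begin{equation}\label{eq:stay}
  \rho pg_x+O(\tau).
\end{equation}
Let \(\Psi_o(\beta)\) be this value for the second-ranked type. Then \(\Psi(\beta)=\beta^0+O(\tau)\), so for small \(\tau\) the continuous map \(\Psi\) sends \(\mathcal B\) into itself. Let \(\beta\) be a fixed point, which exists by Brouwer's theorem.

The second-ranked type is then indifferent at every offer. The beliefs of the other types differ from \(p_o\) by amounts independent of \(\tau\). By \eqref{eq:stay}, their prescribed choices are strictly optimal for small \(\tau\). The strategies thus form an equilibrium.

\emph{Step 4: the outcome.}
After the first turn, the true state is announced with probability \(\rho\) at every second turn. The expected number of turns is therefore at most \(1+2/\rho\), and the probability that an offer is ever made is \(O(\tau)\). If none is made, the state is announced almost surely. This proves the first two claims.

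Relative to no communication, the seller's profit changes by \(O(\tau)\) in each state. Each buyer type gains its value of full information, up to \(O(\tau)\). That value is positive, because the type is interior and no action is optimal in both states. Add a constant payment equal to half the smallest such value. This affects no incentives and gives the third claim.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:impl}}]
For necessity, voluntary participation gives \(W\ge\bar u\), nonnegative payments give \(W\le1\), and \(q_x\le1\) gives \(t_x\le\ell_x\). The other conditions were derived in the text.

For sufficiency, note that \(W(0)=W(1)=1\) and \(|W'|\le1\). Supporting lines lie below \(W\) at the endpoints, so \(\ell_x\ge0\). Moreover,
\[
  \ell_0+\ell_1=2-2W+(2\theta-1)W'\le2-2\bar u+|2\theta-1|=1 .
\]
Hence \(q_x\in[0,1]\) and \(q_0+q_1\ge1\). On the null set of types where the conditions fail or \(W'\) does not exist, use any supporting line with slope in \([-1,1]\) and zero payments.

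Let the firms privately report \(x\) and \(\theta\) to a mediator, with the buyer free to opt out. The mediator recommends \(x\) to the buyer with probability \(q_x(\theta)\), recommends \(1-x\) otherwise, and later collects \(t_x(\theta)\) for the seller.

Any report followed by obedience yields a supporting line of \(W\), and the truthful report attains \(W\). A constant action has accuracy at most \(\bar u\). Reversing the recommendations has accuracy at most \(\bar u\,(2-q_0-q_1)\le\bar u\). Since payments are nonnegative, the buyer has no profitable deviation. By \eqref{eq:cred}, neither has the seller.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:cutoff}}]
Fix \(W\) and a feasible \(t\). By \eqref{eq:lin}, \(t_1\) enters \(\Pi\) and \(S_1\) only through \((1-\tau)\E_F[\theta t_1]\). It enters \(S_0\) only through \(-(1+\tau)\E_F[(1-\theta)t_1]\).

Replace \(t_1\) by \(\ell_1\ind\{\theta>\theta_1\}\), choosing \(\theta_1\) to preserve \(\E_F[\theta t_1]\). The change is nonnegative above \(\theta_1\) and nonpositive below it. Since \((1-\theta)/\theta\) is decreasing, \(\E_F[(1-\theta)t_1]\) weakly falls. Profit and feasibility are thus preserved. The same argument applies to \(t_0\), so cutoff mechanisms suffice.

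The admissible functions \(W\) are those with \(W(0)=1\) and \(W'(\theta)=2\nu([0,\theta])-1\), where \(\nu\) is a probability measure on \([0,1]\) with mean \(1/2\). The set of triples \((\nu,\theta_0,\theta_1)\) is compact in the weak topology. Because \(F\) has a density, bounded convergence makes \(\Pi\), \(S_0\), and \(S_1\) continuous on this set. Withholding is feasible, so an optimum exists.

At the optimal cutoffs, the vector formed by \(\Pi\), \(S_0\), \(S_1\), and the mean of \(\nu\) is the \(\nu\)-average of a continuous curve in \(\mathbb R^4\). By the Fenchel--Bunt theorem, a point in the convex hull of a connected subset of \(\mathbb R^d\) is a convex combination of at most \(d\) of its points. We may thus take \(\nu\) to have at most four atoms. Then \(W'\) takes at most three values in \((-1,1)\), which gives the stated form of \(W\).

Finally, choose \(c\in(0,1/2)\) so that \([c,1-c]\) has positive probability. Take \(W=\max\{\bar u,1-c\}\), and place both cutoffs at a median of \(F\) conditional on this interval. Then \(\E_F[t_1-t_0]=0\) and \(\E_F[\theta(t_1-t_0)]>0\). Hence \(\Pi\), \(S_0\), and \(S_1\) are positive at \(\tau=0\), and remain so for small \(\tau\).
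\end{proof}

\paragraph{\emph{A bound for uniform types}}
Fix \(\mu\in\{0,1\}\) and \(\lambda\ge0\), not both zero, and define
\begin{equation}\label{eq:mult}
  B=\frac{\mu(1-\tau)}2+\lambda,\qquad
  k=1-\frac{\lambda(1+\tau)}{B}\in[-\tau,1],\qquad
  K=\tau\Bigl(\lambda+\frac\mu4\Bigr).
\end{equation}
For an outcome that is symmetric in the two states, write \(U=W-\bar u\) as a function of \(z=2\theta-1\in[0,1]\). Then \eqref{eq:S} and \eqref{eq:lin} give
\begin{equation}\label{eq:lag}
  \mu\Pi+\lambda S=\int_0^1\bigl[B(k+z)t_1+B(k-z)t_0-\mu\tau U-\lambda\tau(1-\ell_0-\ell_1)\bigr]dz .
\end{equation}
For each \(y\), the payments of \(\M(y,k)\) maximize this integrand subject to \(0\le t_x\le\ell_x\), and do so uniquely up to null sets. The resulting value of \eqref{eq:lag} is
\begin{equation}\label{eq:Lambda}
  \Lambda(y)=-Ky^2+
  \begin{cases}
    B(1-y)(y+k)^2/4, & y\ge|k|,\\
    B\bigl[k^2/2+(1/2-k)y^2\bigr], & y<k,\\
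    0, & y<-k .
  \end{cases}
\end{equation}

\begin{lemma}[Negative payments do not help]\label{lem:bound}
Let \(F\) be uniform and \(\tau\le\sqrt2-1\). Consider any mechanism, voluntary if \(\mu=1\), and any strategy profile in which the buyer best responds. Then \(\mu\Pi+\lambda S\le\max_{y\in[0,1]}\Lambda(y)\).
\end{lemma}

\begin{proof}
We use only the convexity and Lipschitz continuity of \(W\), equations \eqref{eq:loss} and \eqref{eq:lin}, and the inequalities
\begin{equation}\label{eq:box}
  \ell_x-1\le t_x\le\ell_x,\qquad t_x\ge1-W(x).
\end{equation}
The first pair says that \(0\le q_x\le1\). The last holds because a buyer certain of \(x\) could copy any type's plan and then choose \(x\).

Average \((W,t)\) with its mirror image under the exchange of states. This preserves these properties, as well as \(\Pi\) and \(S\). Next add \(m=\min(W-\bar u)\) to all payments and subtract it from \(W\). This preserves the properties and \(S\). It raises \(\Pi\) by \(m\), which is nonnegative if the mechanism is voluntary.

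We may thus assume that \(W\) is symmetric and that \(U\) is convex on \([0,1]\), with minimum \(U(z_0)=0\). Symmetry and convexity make \(W\) nondecreasing on \([1/2,1]\), so \(U'\ge-1/2\). Consequently,
\[
  U(z)=\int\frac{(y-z)^+}{2}\,\nu(dy)+\int(z-y)^+\,\eta(dy)
\]
for a probability measure \(\nu\) on \([0,z_0]\) and a finite measure \(\eta\) on \([z_0,1]\). Let \(M=U(1)=\int(1-y)\,\eta(dy)\).

In terms of \(U\), \eqref{eq:loss} reads \(\ell_0=1-U+(1+z)U'\) and \(\ell_1=-U-(1-z)U'\). The function \((y-z)^+/2\) is the rent in \(\M(y,k)\). Writing \(\ell^y\) for the losses in that mechanism, we obtain
\[
  \ell_1=\int\ell_1^y\,\nu(dy)-\int_{y<z}(1-y)\,\eta(dy),
  \qquad
  \ell_0=\int\ell_0^y\,\nu(dy)+d(z),
\]
where \(d(z)=\int_{y<z}(1+y)\,\eta(dy)\).

By \eqref{eq:box}, both payments are at least \(-M\). We also have \(t_0\ge d-M\). Indeed, \(d=0\) for \(z<z_0\), while for \(z>z_0\) we have \(\ell_0=1+d\) and hence \(t_0\ge d\). With \(a^-=\max\{-a,0\}\), it follows that
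\begin{align*}
  (k+z)t_1&\le(k+z)^+\ell_1+(k+z)^-M,\\
  (k-z)t_0&\le(k-z)^+\ell_0+(k-z)^-(M-d).
\end{align*}
Substitute these bounds in \eqref{eq:lag}. The terms involving \(\nu\) sum to \(\int\Lambda\,d\nu\). In the terms involving \(\eta\), drop the nonpositive rent term, and use \((k+z)^+\ge k+z\) and
\[
  \int_0^1\bigl[(k+z)^-+(k-z)^-\bigr]dz=\frac{(1-k)^2}{2}.
\]
The coefficient of \(\eta(dy)\) is then at most
\[
  -B(1-y)\int_y^1(k+z)\,dz+B(1+y)\int_y^1(k-z)\,dz
  +B(1-y)\frac{(1-k)^2}{2}+2\lambda\tau y(1-y).
\]
Since \(kB+\lambda\tau=\mu(1-\tau)/2\), this equals \((1-y)J(y)\), where
\[
  J(y)=\mu(1-\tau)y-B(1+y)+\frac{B(1-k)^2}{2}.
\]
Now \(0\le1-k\le1+\tau\le\sqrt2\), so
\[
  J(0)=B\Bigl[\frac{(1-k)^2}{2}-1\Bigr]\le0,
  \qquad
  J(1)=\lambda\Bigl[\frac{(1+\tau)(1-k)}{2}-2\Bigr]\le0 .
\]
As \(J\) is affine, it is nonpositive on \([0,1]\). Hence \(\mu\Pi+\lambda S\le\int\Lambda\,d\nu\le\max\Lambda\).
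\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:uniform}}]
The buyer's best responses do not depend on \(\tau\). We may therefore apply Lemma~\ref{lem:bound} at one exposure to an outcome that is an equilibrium at another.

\emph{Step 1: \(\tau>\tau^\star\).}
With \(\mu=0\) and \(\lambda=1\), we have \(k=-\tau\) and
\[
  \Lambda(y)=\frac{(1-y)\bigl((y-\tau)^+\bigr)^2}{4}-\tau y^2 .
\]
This is negative for \(0<y\le\tau\). For \(y>\tau\), put \(s=\tau/y\in(0,1)\). Then \(\Lambda(y)\) has the sign of
\[
  \frac{s(1-s)^2}{(1+s)^2}-\tau .
\]
The derivative of the fraction has the sign of \(1-4s-s^2\). Its unique maximizer is thus \(s=\sqrt5-2\), where it equals \(\tau^\star\). At exposure \(\tau^\star\), therefore, \(\Lambda\le0\), with equality only at \(y=0\) and at \(y^\star=(3-\sqrt5)/2\).

Take any equilibrium at \(\tau>\tau^\star\). By Lemma~\ref{lem:bound}, its value of \(S\) computed at \(\tau^\star\) is nonpositive. Then \eqref{eq:S} gives \(0\le-(\tau-\tau^\star)\E_F[\iota]\), and \eqref{eq:iota} gives \(V_\bb=0\).

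\emph{Step 2: an upper bound for \(\tau<\tau^\star\).}
At \(\tau^\star\), the menu \(\M(y^\star,-\tau^\star)\) has \(S=0\), and \eqref{eq:Pi} gives \(\Pi=0.0474\ldots\). At any smaller exposure it has \(S>0\) and a larger profit.

Let \(\mathcal K\) be the convex hull of the pairs \((\Pi,S)\) generated by the mechanisms \(\M(y,k')\), with \(y\in[0,1]\) and \(k'\in[-1,1]\). This set is compact. Let \(P>0.047\) be the largest value of \(\Pi\) in \(\mathcal K\) subject to \(S\ge0\). Since the constraint can be met strictly, Lagrange duality gives \(\lambda\ge0\) such that \(\max_{\mathcal K}(\Pi+\lambda S)=P\), with \(\lambda S=0\) at every constrained optimum.

Set \(\mu=1\) and define \(k\) by \eqref{eq:mult}. By \eqref{eq:S} and Lemma~\ref{lem:bound}, every equilibrium of every voluntary mechanism satisfies
\[
  \Pi\le\Pi+\lambda S\le\max_y\Lambda(y)=P .
\]

\emph{Step 3: a single menu attains the bound.}
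A constrained optimum in \(\mathcal K\) is a mixture of mechanisms that each maximize \(\Pi+\lambda S\). Each of them agrees, up to null sets, with \(\M(y,k)\) for some maximizer \(y\) of \(\Lambda\). We show that this maximizer is unique and exceeds \(|k|\).

If \(k\le0\), then \(\Lambda\le0\) on \([0,-k]\), and \(\Lambda(1)<0\). Since \(P>0\), every maximizer is a local maximum in \((-k,1)\) of the cubic in \eqref{eq:Lambda}. A cubic has at most one.

If \(k>0\), every \(\M(y,k)\) with \(y\le k\) has \(S<0\). Indeed, the integrand of \eqref{eq:S} equals \(-\tau\) for \(|z|<y\), equals \(-|z|-\tau\) for \(y<|z|<k\), and vanishes for \(|z|>k\). Some maximizer \(\hat y\) must therefore exceed \(k\). The function \(\Lambda'(y)/y\) is continuous and is constant on \((0,k]\). On \([k,1]\) it equals
\[
  \frac B4\Bigl[\frac{k(2-k)}{y}+2-4k-3y\Bigr]-2K ,
\]
which is strictly decreasing. Since \(\Lambda(1)<0\), the maximizer \(\hat y\) is interior and \(\Lambda'(\hat y)=0\). Thus \(\Lambda'\) is positive on \((0,\hat y)\) and negative on \((\hat y,1]\), so \(\hat y\) is the only maximizer.

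In both cases the optimum is a single menu with \(|k|<y\). In particular \(k<1\), so \(\lambda>0\) and \(S=0\). By symmetry \(S_0=S_1=0\), and Proposition~\ref{prop:impl} implements the menu.

\emph{Step 4: \(\tau=\tau^\star\).}
An equilibrium outcome of a voluntary mechanism at \(\tau^\star\) satisfies \eqref{eq:S} at every \(\tau<\tau^\star\), with weakly higher profit. Its profit is therefore at most that of the optimal menu at each such \(\tau\). Let \((y,k)\) be a limit point of these menus as \(\tau\uparrow\tau^\star\). By continuity of \eqref{eq:Pi} and \eqref{eq:Syk}, it is feasible and optimal at \(\tau^\star\).

Its profit is positive, so \(y>0\). By Step~1, \(S(y,k)\ge0\) then forces \(y=y^\star\). Finally,
\[
  S(y^\star,k)=-\frac{(1-y^\star)(k+\tau^\star)^2}{4},
\]
so \(k=-\tau^\star\).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aumann and Hart(2003)]{ah}
R.~J. Aumann and S.~Hart. Long cheap talk. \emph{Econometrica}, 71:1619--1660, 2003.

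\bibitem[Bergemann et~al.(2018)]{bbs}
D.~Bergemann, A.~Bonatti, and A.~Smolin. The design and price of information. \emph{American Economic Review}, 108:1--48, 2018.

\bibitem[Corrao(2023)]{corrao}
R.~Corrao. Mediation markets: The case of soft information. Working paper, MIT, 2023.

\bibitem[Cr\'emer and McLean(1988)]{cm}
J.~Cr\'emer and R.~P. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. \emph{Econometrica}, 56:1247--1257, 1988.

\bibitem[Dorner et~al.(2023)]{dorner}
F.~E. Dorner, N.~Konstantinov, G.~Pashaliev, and M.~Vechev. Incentivizing honesty among competitors in collaborative learning and optimization. In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2305.16272.

\bibitem[Falconer et~al.(2025)]{falconer}
T.~Falconer, A.~Ratha, J.~Kazempour, P.~Pinson, and M.~Kamgarpour. Selling information to a competitor. arXiv:2505.00405, 2025.

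\bibitem[Forges(1990)]{forges}
F.~Forges. Equilibria with communication in a job market example. \emph{Quarterly Journal of Economics}, 105:375--398, 1990.

\bibitem[Halpern and Teague(2004)]{ht}
J.~Halpern and V.~Teague. Rational secret sharing and multiparty computation. In \emph{Proceedings of the 36th ACM Symposium on Theory of Computing}, pages 623--632, 2004.

\bibitem[H\"orner and Skrzypacz(2016)]{hs}
J.~H\"orner and A.~Skrzypacz. Selling information. \emph{Journal of Political Economy}, 124:1515--1562, 2016.

\bibitem[Kattwinkel et~al.(2026)]{knpw}
D.~Kattwinkel, A.~Niemeyer, J.~Preusser, and A.~Winter. Eliciting information from opposing factions. arXiv:2205.10910, version of December 2026.

\bibitem[Miller et~al.(2005)]{mrz}
N.~Miller, P.~Resnick, and R.~Zeckhauser. Eliciting informative feedback: The peer-prediction method. \emph{Management Science}, 51:1359--1373, 2005.

\bibitem[Myerson and Satterthwaite(1983)]{ms}
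R.~B. Myerson and M.~A. Satterthwaite. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory}, 29:265--281, 1983.

\bibitem[Paes~Leme et~al.(2023)]{paesleme}
R.~Paes~Leme, J.~Schneider, H.~Shang, and S.~Zheng. Bayesian conversations. arXiv:2307.08827, 2023.

\bibitem[Rahman and Obara(2010)]{ro}
D.~Rahman and I.~Obara. Mediated partnerships. \emph{Econometrica}, 78:285--308, 2010.

\bibitem[Stein(2008)]{stein}
J.~C. Stein. Conversations among competitors. \emph{American Economic Review}, 98:2150--2162, 2008.

\bibitem[Ziv(1993)]{ziv}
A.~Ziv. Information sharing in oligopoly: The truth-telling problem. \emph{RAND Journal of Economics}, 24:455--465, 1993.

\end{thebibliography}

\end{document}
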